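# Rational approximation balls, the price of a pole and the limits of thresholding

Claude

*Autonomous unpublished manuscript*

A function is observed through $n$ noisy area samples, and is known to lie in a ball defined by its errors of best rational approximation. Donoho and Johnstone (1996) showed that wavelet thresholding is minimax over such balls to within a constant factor. We find the exact asymptotic minimax risk, and construct one estimator that attains it over every ball in the scale. Thresholding cannot attain it: in every orthonormal basis, every coordinatewise rule loses a factor of at least $3^r$, where $r$ is the rate exponent.

The upper bound comes from a sharp entropy estimate for sampled rational functions. This also gives the minimax risk over real rational functions of degree $k$, which is asymptotic to $2\lfloor k/2\rfloor(\sigma^2/n)\log(n/k)$ whenever $2\le k=o(n)$.

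*Keywords:* adaptive estimation; approximation spaces; minimax estimation; rational functions; thresholding

## 1. Introduction

This paper concerns the statistical difficulty of the function classes that model spatial adaptation. Let $f\in L^2[-1/2,1/2]$ and $t_i=i/n-1/2$. We observe

$$d_i=\bar f_i+\sigma z_i,\qquad \bar f_i=\operatorname{ave}\{f\mid[t_{i-1},t_i]\},\qquad i=1,\dots,n,$$

where $\sigma$ is known and the $z_i$ are independent $N(0,1)$ variables. The risk of an estimator is $R_n(\hat f,f)=n^{-1}\mathrm E\sum_i(\hat f_i-\bar f_i)^2$.

Let $\mathcal R_k$ consist of the ratios of two real polynomials of degree at most $k$ with denominator positive on $[-1/2,1/2]$. Let $e_k(f)$ be the $L^2$ distance from $f$ to $\mathcal R_k$. For $m>0$ and $0<q\le\infty$, put

$$|e|_{m,q}=\Big\{\sum_{k\ge1}(k^me_k)^qk^{-1}\Big\}^{1/q},\qquad A^m_q(C)=\{f:|e(f)|_{m,q}\le C\},$$

with $|e|_{m,\infty}=\sup_k k^me_k$. Throughout, $p=2/(2m+1)$ and $r=1-p/2$.

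Donoho and Johnstone (1996, Section 2.4.2) considered $A^m_p(C)$. They placed its wavelet coefficients between $\ell^p$ balls of radii $A_0C$ and $A_1C$, and deduced that soft thresholding is minimax to within the factor $\{2/(2-p)\}^r(A_1/A_0)^p$. The constants $A_i$ belong to the wavelet transform, whereas the ball is defined without wavelets. This suggests two questions. What is the minimax risk of the ball itself? And could a better basis, or a better nonlinearity, remove the factor?

Section 2 states the answers and reviews earlier work. Sections 3–5 bound the entropy of sampled rational functions and turn that bound into an oracle inequality. Section 6 proves the lower bounds, and Section 7 evaluates the constants.

## 2. Outline of results

Exact constants are well understood for objects that are sparse in a given orthonormal basis. See Donoho *et al.* (1992) for nearly black vectors, Donoho and Johnstone (1994; 1996) for strong and weak $\ell^p$ balls, and Abramovich *et al.* (2006) for adaptation. Rational approximation spaces are linked to this theory through their identification with Besov spaces (Petrushev 1988; DeVore 1998). That link is an equivalence of quasi-norms, so it does not preserve constants.

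For nonlinear families of fixed complexity, the closest results known to us concern orders of magnitude. Shen *et al.* (2020) found the minimax rates for free-knot splines. They observed that a full logarithm appears once there are enough knots to form an isolated spike. Ostrovskii (2024) treated solutions of an unknown linear recurrence, which are Taylor coefficients of rational functions, to within logarithmic factors.

### 2.1. THE MINIMAX CONSTANT

Let $\beta$ be the $L^q((0,1),\mathrm dx/x)$ quasi-norm of $x^m(1-x)^{1/2}$, and put $\kappa(m,q)=\beta^{-p}$. For finite $q$,

$$\beta^q=\frac{\Gamma(mq)\,\Gamma(1+q/2)}{\Gamma(mq+1+q/2)}.$$

In particular,

$$\kappa(m,p)=\frac{\sin(\pi p/2)}{\pi p/2},\qquad \kappa(m,\infty)=r^{-r}(1-r)^{-(1-r)}.$$

**Theorem 1** *For fixed $m,C,\sigma>0$ and $0<q\le\infty$,*

$$\inf_{\hat f}\sup_{A^m_q(C)}R_n(\hat f,f)\sim\kappa(m,q)\,C^p\Big(\frac{r\sigma^2\log n}{n}\Big)^r,\qquad n\to\infty.\tag{2.1}$$

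*There is a sequence of estimators, not depending on $m$, $q$ or $C$, that is asymptotically minimax over each of these balls.*

### 2.2. ORTHONORMAL BASES

Call an estimator *coordinatewise* if it has the form $\sum_i\delta_i(\langle d,w_i\rangle)w_i$, where $(w_i)$ is an orthonormal basis of $\mathbb R^n$ and the $\delta_i$ are measurable functions. The basis and the functions are non-random, but may depend on $n,\sigma,m,q$ and $C$. Soft and hard thresholding of an orthogonal wavelet transform, with any level-dependent thresholds, are examples.

**Theorem 2** *In the setting of Theorem 1,*

$$\liminf_{n\to\infty}\frac{\inf_{\hat f\ \mathrm{coordinatewise}}\sup_{A^m_q(C)}R_n(\hat f,f)}{\inf_{\hat f}\sup_{A^m_q(C)}R_n(\hat f,f)}\ge3^r.$$

For $m=2$, for example, the loss exceeds a factor of $2.4$. We do not claim that $3^r$ is the best possible bound.

### 2.3. THE PRICE OF A POLE

Write $\epsilon^2=\sigma^2/n$. The upper bound in Theorem 1 rests on the following oracle inequality.

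**Theorem 3** *For every $\gamma>0$ there is $c(\gamma)>0$ with the following property. For all $n$ and $\sigma$ there is an estimator such that, for every $f\in L^2$ and every $1\le k\le c(\gamma)n$,*

$$R_n(\hat f,f)\le(1+\gamma)e_k(f)^2+\epsilon^2\big(2\lfloor k/2\rfloor+\gamma k\big)\log(n/k).\tag{2.2}$$

The estimator mixes over large finite nets, and we make no claim of computational efficiency. The second term of (2.2) is sharp at each degree $k\geq 2$.

**Theorem 4** *If $k=k_n\ge2$ and $k/n\to0$, then*

$$\inf_{\hat f}\sup_{\mathcal R_k}R_n(\hat f,f)\sim2\lfloor k/2\rfloor\,\epsilon^2\log(n/k).$$

For even $k$ this is half the minimax risk for $k$ non-zero coefficients in an orthonormal basis.

### 2.4. TWO PHENOMENA

Two facts account for these results.

***Phenomenon* [LOC]**
A member of $\mathcal R_k$ has $2k+1$ parameters, but only the real parts of the poles lying over the interval contribute to the leading term of its entropy. These poles come in conjugate pairs, so there are at most $\lfloor k/2\rfloor$ such real parts. Everything else, including all the zeros, contributes $O\{k\log\log(n/k)\}$.

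***Phenomenon* [DIM]**
A bump of degree two has a position and a width. A covering of this two-dimensional family by small sets must have triple points. Consequently, in any orthonormal basis, some bump has no coefficient carrying more than a third of its energy.

Phenomenon [LOC] depends on where the poles may lie, and not only on the degree. With point samples, and real poles allowed between the sampling points, every vector with $k$ non-zero entries would be a limit of sampled rational functions of degree $k$. Area samples bring further difficulties: they are not algebraic in the coefficients, and they do not control the $L^2$ norm.

### 2.5. CONVENTIONS

In Sections 3–6 we replace $f$ by $x\mapsto f(x/n-1/2)/\sigma$ on $[0,n]$. This multiplies risks and squared approximation errors by $\epsilon^{-2}$.

The intervals $[i-1,i]$ are called *cells*. Let $V$ be the space of functions constant on cells, $P$ the orthogonal projection onto $V$, and $\|\cdot\|$ the norm of $L^2[0,n]$. The data become $y=Pf+z$, with $z$ standard normal in $V$, and the loss becomes $\|\hat f-Pf\|^2$.

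We write $B$ for absolute constants and $B_\eta$ for constants depending only on $\eta$. Their values may change from line to line. Estimators may be randomized, since conditioning on $y$ removes the randomization without increasing the risk.

## 3. Upper bound on the entropy of $\mathcal R_k$

We need to cover the directions in which $\mathcal R_k$ is seen from a given rational function $g_0$. It is essential that the degree of $g_0$ does not appear in the coefficient of the leading term.

**Proposition 1** *Let $0<\eta<1$, $k\ge1$, $l\ge0$ and $g_0\in\mathcal R_l$. Suppose that $K=k+l\le n/8$, and put $L=\log(n/K)$. There is a finite set $\mathcal N\subset V$ with*

$$\log|\mathcal N|\le\lfloor k/2\rfloor L+B_\eta K\log L\tag{3.1}$$

*such that $P(g-g_0)/\|P(g-g_0)\|$ lies within $\eta$ of $\mathcal N$ whenever $g\in\mathcal R_k$ and $Pg\ne Pg_0$.*

The proof uses two lemmas, which are proved in the Appendix. Zeros and poles are those in $\mathbb C$, counted with multiplicity. The first lemma is classical; compare Macintyre and Fuchs (1940).

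**Lemma 1** *If a non-zero real rational function $h$ has $N$ zeros and poles in all, then $\{x\in\mathbb R:|h'/h|>t\}$ has measure at most $BN/t$.*

**Lemma 2** *Let $h$ be a non-zero real rational function, $I$ an interval with midpoint $x_I$, and $M\ge1$. Suppose that*

(a) *$h$ has no pole $\zeta$ with $|\zeta-x_I|\le3|I|$;*

(b) *$\sum_\zeta\min\{1,|I|^2/|\zeta-x_I|^2\}\le M$, the sum being over all zeros and poles;*

(c) *$|h'/h|\le M/|I|$ on a subset of $I$ of measure at least $|I|/2$.*

*Then $\sup_I|h'|\le B_1M^2|I|^{-1}\sup_I|h|$, for an absolute constant $B_1\ge1$.*

We also use the elementary bound

$$\sum_{i\le j}\binom Ni\le t^{-j}e^{tN},\qquad 0<t\le1.\tag{3.2}$$

To prove Proposition 1, it suffices to take $\eta\le1/2$ and obtain accuracy $4\eta$. Put $h=(g-g_0)/\|P(g-g_0)\|\in\mathcal R_K$, and note that $L\ge2$.

### 3.1. MARKED POINTS

Let $H$ be the power of two in $(n/(2K),n/K]$. By a *dyadic interval* we mean an interval $[i2^s,(i+1)2^s]\subset[0,n]$ with integers $i,s$ and $1\le2^s\le H$. There are at most $2L$ possible lengths.

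Take $M=L^2$. For each $\zeta$, the summand in (b) adds up to at most $B$ over the dyadic intervals of a given length. Hence at most $BK/M$ intervals of that length violate (b). By Lemma 1, at most $BK/M$ violate (c). Over all lengths, at most $BK/L$ intervals violate (b) or (c).

Mark the following integers in $[0,n]$:

1. the points $0$ and $n$ and, for each pole $\zeta$ of $g_0$, the integer of $[0,n]$ nearest to $\operatorname{Re}\zeta$;
2. for each pole $\zeta$ of $g$ with $0\le\operatorname{Re}\zeta\le n$, the integer nearest to $\operatorname{Re}\zeta$;
3. the left endpoint of each dyadic interval violating (b) or (c).

Break ties downwards, and call the resulting set $Z$. Then $|Z|\le BK$.

The points of the first kind do not depend on $g$. The poles in the second item are non-real and occur in conjugate pairs, so they produce at most $\lfloor k/2\rfloor$ points. By (3.2) with $t=K/n$, the number of possible sets $Z$ is at most

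$$\exp\{\lfloor k/2\rfloor L+BK\}.\tag{3.3}$$

Call a dyadic interval $I$ *clear* if $\operatorname{dist}(x_I,Z)>4|I|$. A clear interval satisfies (b) and (c). It also satisfies (a). Indeed, a pole $\zeta$ of $h$ is a pole of $g$ or $g_0$, so the point of $[0,n]$ nearest to $\zeta$ is within $1/2$ of $Z$. That point is no further from $x_I$ than $\zeta$ is.

### 3.2. REDUCTION TO POINT VALUES

Among the dyadic intervals that are either clear or cells, call the maximal ones *blocks*. The blocks partition $[0,n]$. At most $2K$ have length $H$. Every other block has a parent that is not clear or that extends beyond $n$, and there are at most $9|Z|+1$ such parents of each length. So there are at most $BKL$ blocks.

Let $A=B_1L^4$, and let $U$ be the least power of two exceeding $6A^{3/2}/\eta$. Cut each block $I$ into $\min(|I|,U)$ equal pieces. This gives pieces $\Delta_j$, with midpoints $x_j$, which are unions of cells and depend on $g$ only through $Z$. Their number is at most an integer $N$, independent of $g$, with

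$$K\le N\le B_\eta KL^7.$$

Define $\tilde h=h(x_j)$ on $\Delta_j$.

First consider a block with $|I|>U$. It is clear, so Lemma 2 gives $|h'|\le Ah_I/|I|$ on $I$, where $h_I=\sup_I|h|$. Thus $|h|\ge h_I/2$ on a subinterval of length $|I|/(2A)$. Writing $\|\cdot\|_I$ for the norm of $L^2(I)$, we obtain $\|h\|_I^2\ge h_I^2|I|/(8A)$. Also $|h-\tilde h|\le Ah_I/U$ on $I$. Therefore

$$\|h-\tilde h\|_I\le(8A^3)^{1/2}U^{-1}\|h\|_I\le\tfrac12\eta\|h\|_I,$$

which implies $\|h-\tilde h\|_I\le\eta\|\tilde h\|_I$.

In the remaining blocks the pieces are cells. Call such a cell *rough* if $|h'|>\eta|h|$ somewhere in it. The subset of $[0,n]$ where this inequality holds has measure at most $BK/\eta$, by Lemma 1. It has at most $4K+1$ components, being defined by a polynomial inequality of degree at most $4K$. Hence there are at most $BK/\eta$ rough cells.

On a cell that is not rough, Gronwall's inequality gives $|h-\tilde h|\le(e^{\eta/2}-1)|\tilde h|\le\eta|\tilde h|$. On each rough cell, redefine $\tilde h=Ph$.

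Now $\tilde h\in V$, and $P$ is a contraction on each cell. It follows that $\|Ph-\tilde h\|\le\eta\|\tilde h\|$. Since $\|Ph\|=1$,

$$\|\tilde h\|\le2,\qquad\|Ph-\tilde h\|\le2\eta.\tag{3.4}$$

### 3.3. COUNTING

Fix $Z$. The orthonormal coordinates $\alpha_j=|\Delta_j|^{1/2}\tilde h(x_j)$ satisfy $\sum\alpha_j^2\le4$. Let $\mathcal J$ contain the indices of the rough cells and all $j$ with $|\alpha_j|>K^{-1/2}$. Then $|\mathcal J|\le BK/\eta$.

By (3.2) with $t=K/N$, there are at most $\exp(B_\eta K\log L)$ possibilities for $\mathcal J$. For each, at most $(5/\eta)^{|\mathcal J|}$ points suffice to approximate $(\alpha_j)_{j\in\mathcal J}$ to within $\eta$.

Round each remaining coordinate towards zero to a multiple of $\tau=\eta/\sqrt N$. The Euclidean error is at most $\eta$. Write $h=h_1/h_2$, with polynomials of degree at most $K$ and $h_2>0$ on $[0,n]$. The rounded values are determined by the signs of

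$$|\Delta_j|^{1/2}h_1(x_j)-i\tau h_2(x_j),\qquad i\in\mathbb Z,\quad|i|\tau\le K^{-1/2}.$$

These are at most $N'=\lceil B_\eta KL^{11}\rceil$ linear forms in the $2K+2$ coefficients of $(h_1,h_2)$.

In dimension $d$, a family of $N'$ linear forms has at most $\sum_{i\le d}2^i\binom{N'}i$ sign vectors in $\{-,0,+\}^{N'}$. This is the usual bound on the number of faces of a hyperplane arrangement. By (3.2), there are thus at most $\exp(B_\eta K\log L)$ rounded vectors for each $\mathcal J$.

For fixed $Z$, we have approximated every $\tilde h$ to within $2\eta$ using $\exp(B_\eta K\log L)$ points. With (3.3) and (3.4), this proves Proposition 1. □

## 4. A preliminary estimate

The function $g_0$ will be a penalized least squares fit, for which the right order of risk suffices. The argument is of a standard kind; compare Birgé and Massart (2001). Put $D(k)=k\{1+\log_+(n/k)\}$. This function is subadditive, since $D(k)/k$ is non-increasing.

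**Lemma 3** *Let $y\sim N(\theta,s^{-1}I)$ in $V$, with $0<s\le1$, and let $k_*\ge1$. There are estimates $\hat l\in\{1,\dots,k_*\}$ and $\hat g\in\mathcal R_{\hat l}$, taking countably many values, such that*

$$\mathrm E\{\|\theta-P\hat g\|^2+D(\hat l)\}\le Bs^{-1}\{\|\theta-Pg\|^2+D(k)\}$$

*for all $\theta\in V$, $1\le k\le k_*$ and $g\in\mathcal R_k$.*

***Proof.*** By scaling we may take $s=1$. Let

$$S_K=\sup\{\langle z,Ph\rangle:h\in\mathcal R_K,\ \|Ph\|\le1\}.$$

For $K\le n/8$, apply Proposition 1 with $g_0=0$ and $\eta=1/8$. It yields a $1/4$-net of the unit vectors of $P\mathcal R_K$, consisting of such vectors, with log-cardinality at most $BD(K)$. Differences of members of $\mathcal R_K$ lie in $\mathcal R_{2K}$, so

$$\mathrm ES_K\le BD(K)^{1/2}+\tfrac14\mathrm ES_{2K}.$$

This also holds for $K>n/8$, because $\mathrm ES_K\le\sqrt n$. Since $D(2K)\le2D(K)$, the finite quantity $\sup_K\mathrm ES_K/D(K)^{1/2}$ is bounded by an absolute constant.

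Gaussian concentration gives $\Pr\{S_K^2>2(\mathrm ES_K)^2+4K+4x\}\le e^{-K-x}$ for $x\ge0$. Hence, for an absolute constant $B_2$, the variable $S_*=\sup_K\{S_K^2-B_2D(K)\}_+$ has $\mathrm ES_*\le4$.

Choose $(\hat l,\hat g)$ to minimize $\|y-Pg\|^2+(4B_2+1)D(l)$ over $1\le l\le k_*$ and $g\in\mathcal R_l$, to within $1$. By separability the choice can be made measurably from a countable set. For any competitor $(k,g)$,

$$\begin{aligned}2\langle z,P(\hat g-g)\rangle&\le4S_{k+\hat l}^2+\tfrac14\|P(\hat g-g)\|^2\\&\le4B_2\{D(k)+D(\hat l)\}+4S_*+\tfrac12\|\theta-P\hat g\|^2+\tfrac12\|\theta-Pg\|^2.\end{aligned}$$

Comparing the two values of the criterion gives

$$\tfrac12\|\theta-P\hat g\|^2+D(\hat l)\le\tfrac32\|\theta-Pg\|^2+(8B_2+1)D(k)+4S_*+1.$$

Take expectations. □

## 5. Attainability

### 5.1. AGGREGATION

We must convert entropy into risk with the factor $2$. The exponential weighting bound of Leung and Barron (2006) has the factor $4$. We therefore use a continuous-time form of the progressive mixture method (Yang 2000; Catoni 2004). The relation it exploits, between predictive risk and integrated quadratic risk, appears in George *et al.* (2006).

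**Lemma 4** *Let $y\sim N(\theta,I)$ in $V$ and $0<s<1$. Let $V_j$ be finitely many subspaces of dimension at most one, with weights $\omega_j>0$ such that $\sum\omega_j\le1$. There is an estimator satisfying, for all $\theta$,*

$$\mathrm E\|\hat\theta-\theta\|^2\le\min_j\Big\{\operatorname{dist}(\theta,V_j)^2+\frac{2\log(1/\omega_j)+\log(1/s)}{1-s}\Big\}.$$

***Proof.*** We may assume that $\sum\omega_j=1$. Add an independent Brownian bridge to $t\mapsto ty$. This produces $X_t=t\theta+W_t$, $0\le t\le1$, where $W$ is standard Brownian motion in $V$.

For $s\le t\le1$, let $\mu_{j,t}$ be the projection of $X_t/t$ onto $V_j$, and define

$$\Lambda_{j,t}=\exp\Big\{\int_s^t\langle\mu_{j,u},\mathrm dX_u\rangle-\frac12\int_s^t\|\mu_{j,u}\|^2\,\mathrm du\Big\},$$

$$\Lambda_t=\sum_j\omega_j\Lambda_{j,t},\qquad\mu_t=\Lambda_t^{-1}\sum_j\omega_j\Lambda_{j,t}\,\mu_{j,t}.$$

Then $\Lambda_s=1$ and $\mathrm d\Lambda_t=\Lambda_t\langle\mu_t,\mathrm dX_t\rangle$. Since $\|\mu_t\|\le\|X_t\|/t$, the integral of $\mu$ against $W$ has mean zero. Itô's formula gives

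$$2\,\mathrm E\log\Lambda_1=\int_s^1\big(\|\theta\|^2-\mathrm E\|\mu_t-\theta\|^2\big)\,\mathrm dt.$$

The same identity holds for $\Lambda_{j,1}$ and $\mu_{j,t}$. As $\Lambda_1\ge\omega_j\Lambda_{j,1}$,

$$\int_s^1\mathrm E\|\mu_t-\theta\|^2\,\mathrm dt\le2\log(1/\omega_j)+\int_s^1\{\operatorname{dist}(\theta,V_j)^2+t^{-1}\}\,\mathrm dt.$$

Take $\hat\theta=(1-s)^{-1}\int_s^1\mu_t\,\mathrm dt$ and apply Jensen's inequality. □

### 5.2. PROOF OF THEOREM 3

Let $0<s\le1/2$, $\eta=s^2$ and $0<c\le1/16$, with $s$ and $c$ to be chosen. We may assume that $cn\ge1$. Put $\theta=Pf$. With an independent standard normal vector $z'$, form

$$y'=y+\sqrt{(1-s)/s}\;z',\qquad y''=y-\sqrt{s/(1-s)}\;z'.$$

These are independent, with mean $\theta$ and covariances $s^{-1}I$ and $(1-s)^{-1}I$.

Compute $(\hat l,\hat g)$ from $y'$ by Lemma 3, with $k_*=\lfloor cn\rfloor$. For each $k\le k_*$, let $\mathcal N_k$ be the net of Proposition 1 for $g_0=\hat g$ and $l=\hat l$. Give the span of each element of $\mathcal N_k$ the weight $2^{-k}/|\mathcal N_k|$. Conditionally on $y'$, apply Lemma 4 to $\sqrt{1-s}\,(y''-P\hat g)$. Divide the result by $\sqrt{1-s}$ and add $P\hat g$. This defines $\hat f$.

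Fix $k\le k_*$ and $g\in\mathcal R_k$, and put $b=\|\theta-Pg\|$ and $\hat b=\|\theta-P\hat g\|$. One of the subspaces arising from $\mathcal N_k$ passes within $\eta\|P(g-\hat g)\|$ of $P(g-\hat g)$. Its squared distance from $\theta-P\hat g$ is at most

$$\{b+\eta(b+\hat b)\}^2\le b^2+6\eta(b^2+\hat b^2).$$

Therefore

$$\mathrm E(\|\hat f-\theta\|^2\mid y')\le b^2+6\eta(b^2+\hat b^2)+\frac{2\log|\mathcal N_k|+2k+\log(1/s)}{(1-s)^2}.$$

In (3.1) we have $K=k+\hat l$ and $\log\{1/(2c)\}\le L\le\log(n/k)$. Choose $c$, depending only on $s$, so small that

$$2B_\eta K\log L+2k+\log(1/s)\le\eta KL\le\eta\{D(k)+D(\hat l)\}.$$

Taking expectations and using Lemma 3, we obtain

$$\mathrm E\|\hat f-\theta\|^2\le b^2+\frac{2\lfloor k/2\rfloor\log(n/k)}{(1-s)^2}+Bs\{b^2+D(k)\}.$$

Finally, $b\le\|f-g\|$ and $D(k)\le2k\log(n/k)$. Take the infimum over $g$, and choose $s$ small in terms of $\gamma$. □

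## 6. Lower bounds

One construction serves for both unrestricted and coordinatewise estimators.

**Proposition 2** *Fix $0<\gamma<1/2$, and let $J=J_n\ge1$ be integers with $J/n\to0$. Put $\nu=1$ for the class of all estimators and $\nu=3$ for the coordinatewise class, and let*

$$a^2=2\nu(1-2\gamma)^2\log(n/J).$$

*For all large $n$, every estimator in the class has risk at least $(1-2\gamma)Ja^2$ at some $f\in\mathcal R_{2J}$ satisfying*

$$e_k(f)^2\le(1+\gamma)a^2(J-\lfloor k/2\rfloor)_+,\qquad k\ge1.\tag{6.1}$$

### 6.1. BUMPS OF DEGREE TWO

For $u\in\mathbb R$ and $v>0$, let

$$\psi_{u,v}(x)=\sqrt{2/\pi}\,\frac{v^{3/2}}{(x-u)^2+v^2}.$$

These are unit vectors in $L^2(\mathbb R)$. The convolution formula for Cauchy densities gives

$$\langle\psi_{u,v},\psi_{u',v'}\rangle_{L^2(\mathbb R)}=\frac{2\sqrt{vv'}\,(v+v')}{(u-u')^2+(v+v')^2}.\tag{6.2}$$

**Lemma 5** *Let $v_0>0$ and $v_1=18^6v_0$. For every orthonormal system $(w_i)$ in $L^2(\mathbb R)$ and every $u_0$, the rectangle $[u_0,u_0+18v_1]\times[v_0,v_1]$ contains a point $(u,v)$ with $\langle\psi_{u,v},w_i\rangle^2\le1/3$ for all $i$.*

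***Proof.*** Otherwise the rectangle is covered by the relatively open sets $O_i=\{\langle\psi_{u,v},w_i\rangle^2>1/3\}$, and hence by finitely many of their connected components. By Bessel's inequality, no point lies in three of these components.

Lebesgue's covering theorem states that if a rectangle is covered by finitely many closed sets, none meeting two opposite sides, then three of them have a common point (Hurewicz and Wallman 1941, Chapter IV). The version for open sets follows by shrinking the cover. So some component of some $O_i$ meets two opposite sides.

This component contains four points with $u=u_0+6jv_1$, or four points with $v=18^{2j}v_0$, for $j=0,1,2,3$. In either case, (6.2) bounds the pairwise inner products of the four bumps by $1/9$. Their Gram matrix therefore has norm at most $4/3$, so their squared inner products with $w_i$ sum to at most $4/3$. But each exceeds $1/3$, a contradiction. □

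### 6.2. PROOF OF PROPOSITION 2

We use the sparse three-point priors familiar from Bickel (1983) and Donoho and Johnstone (1996). The following bound is proved in the Appendix.

**Lemma 6** *Let $\xi$ equal $\pm1$ with probability $\rho/2$ each, and $0$ otherwise, where $0<\rho\le1/2$. Let $Y=b\xi+z$ with $z\sim N(0,1)$ independent of $\xi$. If $0<\gamma<1$ and $|b|\le(1-\gamma)\sqrt{2\log(1/\rho)}$, then*

$$\mathrm E\{\mathrm E(\xi\mid Y)^2\}\le Bb^2\rho^{1+\gamma^2}.$$

Choose $v_0$ large and then $T\ge36v_1$ large, both depending only on $\gamma$. Put $G=\lfloor n/(2TJ)\rfloor$, so that $G\to\infty$. For $j=1,\dots,JG$, choose a bump $\psi_j$ from the rectangle of Lemma 5 with $u_0=jT$.

When $\nu=1$ the choice is arbitrary. When $\nu=3$, regard the estimator's basis $(w_i)$ as a basis of $V$, extended by zero to $\mathbb R$. Use Lemma 5 to arrange that $c_{ij}=\langle\psi_j,w_i\rangle$ satisfies $c_{ij}^2\le1/3$ for all $i$.

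By (6.2), $\langle\psi_j,\psi_{j'}\rangle_{L^2(\mathbb R)}\le16v_1^2T^{-2}(j-j')^{-2}$ for $j\ne j'$. Poincaré's inequality on the cells gives $\|\psi_j-P\psi_j\|^2\le Bv_0^{-2}$. For large $n$, the energy of $\psi_j$ outside $[0,n]$ is at most $B(v_1/T)^3$. Our choice of $v_0$ and $T$ therefore ensures that

$$\|P\psi_j\|^2\ge1-\gamma,\qquad\Big\|\sum_j\alpha_j\psi_j\Big\|^2\le(1+\gamma)\sum_j\alpha_j^2\quad\text{for all real }(\alpha_j).\tag{6.3}$$

Split the indices into $J$ groups of size $G$, and draw $(\xi_j)$ independently from group to group. With probability $\gamma$, all entries in a group are zero. Otherwise one uniformly chosen entry receives a random sign and the rest are zero. Put

$$f=a\sum_j\xi_j\psi_j.$$

Then $f\in\mathcal R_{2J}$. Approximating $f$ by up to $\lfloor k/2\rfloor$ of its bumps and using (6.3) gives (6.1). The $\xi_j$ are centred and uncorrelated, so

$$\mathrm E\|Pf\|^2\ge(1-\gamma)^2Ja^2.\tag{6.4}$$

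Given all the other entries, $\xi_j$ is either zero with certainty or has the law in Lemma 6, with

$$\rho=\frac{1-\gamma}{1-\gamma+\gamma G}.$$

Here $G\rho\le1/\gamma$ and $\log(1/\rho)\sim\log(n/J)$. For large $n$, Lemma 6 thus applies to every $|b|\le a/\sqrt\nu$. Moreover, revealing the other entries can only increase the second moment of a conditional expectation of $\xi_j$.

*The case $\nu=1$.* Given the other entries, sufficiency reduces $y$ to a scalar observation with $b=a\|P\psi_j\|\le a$. By Lemma 6 and (6.3),

$$\mathrm E\|\mathrm E(Pf\mid y)\|^2\le2a^2\sum_j\mathrm E\{\mathrm E(\xi_j\mid y)^2\}\le Ba^4JG\rho^{1+\gamma^2}.\tag{6.5}$$

*The case $\nu=3$.* The coordinates of the data are $y_i=\theta_i+z_i$, with $\theta_i=a\sum_jc_{ij}\xi_j$. Lemma 6 with $b=ac_{ij}$ gives

$$\mathrm E\{\mathrm E(\xi_j\mid y_i)^2\}\le Ba^2c_{ij}^2\rho^{1+\gamma^2}.$$

We have $\sum_jc_{ij}^2\le2$ by (6.3), and $\sum_ic_{ij}^2\le1$ by Bessel's inequality. Minkowski's inequality now yields

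$$\sum_i\mathrm E\{\mathrm E(\theta_i\mid y_i)^2\}\le Ba^4\rho^{1+\gamma^2}\sum_i\Big(\sum_jc_{ij}^2\Big)^2\le Ba^4JG\rho^{1+\gamma^2}.\tag{6.6}$$

In the two cases, the Bayes risk of the estimator is at least $\mathrm E\|Pf\|^2$ minus the left side of (6.5) or (6.6), respectively. Both are $o(Ja^2)$, uniformly in the basis, because $G\rho\le1/\gamma$ and $a^2\rho^{\gamma^2}\to0$. Since $(1-\gamma)^2>1-2\gamma$, the proposition follows from (6.4). □

## 7. The minimax risks

We now return to the original units.

### 7.1. FIXED DEGREE

For $f\in\mathcal R_k$ the first term in (2.2) vanishes, and $k\le3\lfloor k/2\rfloor$ when $k\ge2$. This gives the upper bound in Theorem 4. The lower bound is Proposition 2 with $\nu=1$ and $J=\lfloor k/2\rfloor$. In both, let $\gamma\to0$ after $n\to\infty$. □

### 7.2. APPROXIMATION BALLS

Put $\lambda=r\epsilon^2\log n$ and $\kappa=\kappa(m,q)$, so that the right side of (2.1) is $\kappa C^p\lambda^r$. Since $m+1/2=1/p$,

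$$\big|\big((K-k)_+^{1/2}\big)_{k\ge1}\big|_{m,q}\sim\beta K^{1/p}=(K/\kappa)^{1/p},\qquad K\to\infty.\tag{7.1}$$

For finite $q$, this is the convergence of Riemann sums for $\int_0^1x^{mq-1}(1-x)^{q/2}\,\mathrm dx$. The terms with $k\le\delta K$ contribute $O(\delta^{mq})$ to these sums. For $q=\infty$, (7.1) follows from continuity. In both cases it remains true if the first $o(K)$ terms are deleted.

*Upper bound.* Choose $\gamma_n\to0$ so slowly that $c(\gamma_n)\ge1/\log n$ for large $n$. Let $\hat f_n$ be the corresponding estimator of Theorem 3. It does not depend on $m$, $q$ or $C$.

Fix $t>1$, and put $K=t\kappa C^p\lambda^{-p/2}$, which has order $(n/\log n)^{p/2}$. Suppose that $e_k(f)^2>\lambda(K-k)$ for every $k\in[K/\log n,K]$. Then (7.1) gives

$$|e(f)|_{m,q}\ge t^{1/p}C\{1+o(1)\},$$

where the $o(1)$ term does not depend on $f$. For large $n$, every $f\in A^m_q(C)$ therefore has some $k$ in this range with $e_k(f)^2+\lambda k\le\lambda K$.

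Uniformly over this range, $\epsilon^2\log(n/k)\sim\lambda$ and $k\le c(\gamma_n)n$. Thus (2.2) gives

$$\sup_{A^m_q(C)}R_n(\hat f_n,f)\le\lambda K\{1+o(1)\}=t\kappa C^p\lambda^r\{1+o(1)\}.$$

Let $t\downarrow1$.

*Lower bounds.* For $\nu\in\{1,3\}$, apply Proposition 2 with

$$J=\big\lfloor\tfrac12\kappa C^p(\nu\lambda)^{-p/2}\big\rfloor.$$

Then $\epsilon^2a^2\sim2(1-2\gamma)^2\nu\lambda$. Since $(1+\gamma)(1-2\gamma)^2<1-\gamma$, inequality (6.1) implies, for large $n$,

$$e_k(f)^2\le(1-\gamma)\,\nu\lambda\,(2J+1-k)_+.$$

By (7.1), $|e(f)|_{m,q}\le(1-\gamma)^{1/2}C\{1+o(1)\}$. Hence $f\in A^m_q(C)$ for large $n$. The risk at this $f$ is at least

$$(1-2\gamma)J\epsilon^2a^2\sim(1-2\gamma)^3\,\nu^r\kappa C^p\lambda^r.$$

Let $\gamma\to0$. The case $\nu=1$ completes the proof of Theorem 1, and the case $\nu=3$ then gives Theorem 2. □

## Appendix

*Proof of Lemma 1*

On the real line, $h'/h=\sum_\zeta\pm\operatorname{Re}\{1/(x-\zeta)\}$. For non-real $\zeta$, the function $\operatorname{Re}\{1/(x-\zeta)\}$ is $\pi$ times the Hilbert transform of a Cauchy density. If no $\zeta$ is real, the lemma is therefore a case of Kolmogorov's inequality for the Hilbert transform $\mathcal H$,

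$$|\{|\mathcal H\varphi|>t\}|\le B\|\varphi\|_1/t.$$

In general, replace each real $\zeta$ in the sum by $\zeta+\mathrm i\delta$, let $\delta\to0$, and apply Fatou's lemma. □

*Proof of Lemma 2*

Rescale so that $I=[-1/2,1/2]$ and $\sup_I|h|=1$. Write $h=QF$, where $Q$ is the monic real polynomial whose zeros are those of $h$ in $|\zeta|\le3$. By (b), $\deg Q\le9M$. By (a), $F$ has no zeros or poles in that disc.

Put $\varphi=F'/F=\sum_{|\zeta|>3}\pm(x-\zeta)^{-1}$. For complex $x$ with $|x|\le2$, every term has $|x-\zeta|\ge|\zeta|/3$. Hence (b) gives $|\varphi'(x)|\le9M$.

By Lemma 1, $|Q'/Q|\le BM$ on more than half of $I$. Together with (c), this provides a point of $I$ at which $|\varphi|\le BM$. Consequently $|\varphi|\le BM$ throughout the disc $|x|\le2$, and $|F|$ varies there by a factor of at most $e^{BM}$.

We use two classical inequalities for a polynomial $S$ of degree $d$ (Borwein and Erdélyi 1995). They are Bernstein's growth bound and Markov's inequality, which on this interval give

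$$\sup_{|x|\le2}|S|\le9^d\sup_I|S|,\qquad\sup_I|S'|\le2d^2\sup_I|S|.$$

The first, applied to $Q$, shows that $|h|\le e^{BM}$ on $|x|\le2$. The $j$th Taylor coefficient of $h$ at $0$ is therefore at most $e^{BM}2^{-j}$ in modulus. For some $d\le BM$, the Taylor polynomial $S$ of degree $d$ then satisfies $|h-S|\le1$ and $|h'-S'|\le1$ on $I$. Markov's inequality gives $\sup_I|h'|\le4d^2+1\le BM^2$. □

*Proof of Lemma 6*

We may take $b\ge0$. The posterior mean is

$$\hat\xi(Y)=\frac{\rho e^{-b^2/2}\sinh(bY)}{1-\rho+\rho e^{-b^2/2}\cosh(bY)}.$$

If $b\le1$, then $|\hat\xi(Y)|\le2\rho b\sinh(1+|z|)$, so $\mathrm E\hat\xi^2\le Bb^2\rho^2$.

If $b>1$, use

$$\hat\xi(Y)\le\min\{1,\rho e^{bY-b^2/2}\}\le(\rho e^{bY-b^2/2})^\gamma.$$

By symmetry,

$$\mathrm E\hat\xi^2=\mathrm E(\xi\hat\xi)=\rho\,\mathrm E\hat\xi(b+z)\le\rho^{1+\gamma}\exp\{\gamma(1+\gamma)b^2/2\}.$$

Since $b^2/2\le(1-\gamma)^2\log(1/\rho)$ and $(1+\gamma)(1-\gamma)^2\le1-\gamma$, the right side is at most $\rho^{1+\gamma^2}$. □
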